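# Can Every Refinement Raise Both Welfare and Revenue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Better click predictions can lower the revenue of the efficient ad auction and the welfare of the revenue-optimal one. We give a truthful position auction with neither defect, assuming independent values with monotone hazard rates. Every refinement of calibrated predictions weakly raises its welfare at every value profile, and weakly raises its expected revenue. That revenue is at least 1/13 of the maximum expected welfare, and at least 1/8 with one slot. The auction is built from second-price auctions with random reserves and random throttling. A variant with a smaller constant needs only fifty samples of each advertiser's value. Randomization is unavoidable: with one slot and $n$ i.i.d. values uniform on $[0,1]$, a deterministic truthful auction that has both properties and never pays advertisers must ignore the predictions, and so guarantees at most $2/n$ of the maximum welfare. The main tool is an identity for the Hessian of second-price revenue.

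## 1 Introduction

Search engines sell their ad slots by auction [5, 16]. The auction combines two inputs. Advertisers report what a click is worth to them, and a learning system predicts each ad's *relevance*, the probability that it is clicked. These predictions are continually *refined*, as new features split the queries into finer classes.

One would like each refinement to benefit both the market and the seller. The efficient auction does not ensure this. Suppose a ski shop and a surf shop each value a click at 1, and each has relevance 0.5 for the query "board rental". A second-price auction earns 0.5. Once the season is added as a feature, the relevances become $(0.9,0.1)$ or $(0.1,0.9)$, and the auction earns 0.1. Fu et al. [7] show that under regularity, reserve prices limit such losses to a constant factor, though losses still occur. They also show that the revenue of Myerson's optimal auction never falls.

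The welfare of Myerson's auction, however, can fall. Sundararajan and Talgam-Cohen [15] demonstrate this, and prove that it cannot happen under three assumptions. Values must be identically distributed, they must have a monotone hazard rate (MHR), and the refinement must be *flip-spread*: on every query, every two relevances either swap order or move further apart. Welfare then improves at every value profile, and revenue improves in expectation. The last assumption is demanding, since it fails as soon as a feature narrows the gap between two advertisers on one query. They ask how it can be relaxed, and which other mechanisms gain both welfare and revenue from refinement.

Our main result (Theorem 3.1) obtains both conclusions for **every** refinement, with independent MHR values that need not be identically distributed. The cost is a constant factor in performance. With one slot, the mechanism is a second-price auction in which each advertiser receives a random reserve and a random probability of being displayed. Neither depends on the predictions or on the competitors. Its expected revenue is at least 1/8 of the maximum expected *welfare*, a benchmark of which no auction can guarantee more than $1/e$. A different parameter makes the fraction approach 1 in thick single-slot markets. A prior-independent version uses only samples, and its monotonicity is still exact.

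Our second result (Theorem 3.4) explains why the familiar formats fail. With one slot and i.i.d. uniform values, a deterministic auction with both properties cannot use the predictions at all. The same holds for second-price auctions with arbitrary random per-click reserves. Randomization thus improves the welfare guarantee from at most $2/n$ to a constant.

The main proof rests on an identity for the curvature of revenue as a function of the predictions. It reduces convexity in a market of arbitrarily many asymmetric advertisers to three inequalities about a single advertiser. Section 4 considers a weaker requirement on welfare, and applies the identity to Myerson's auction. Section 5 discusses signaling and further related work.

## 2 The Model

### 2.1 Position Auctions

There are $n$ advertisers, and slot effects $1\ge s_1\ge\dots\ge s_n\ge s_{n+1}=0$. Advertiser $i$ has relevance $p_i\in(0,1]$, and is clicked in slot $j$ with probability $p_is_j$. A *single slot* means $s_1=1$ and $s_2=0$.

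The values per click $v_i\ge0$ are independent of each other and of the query. The distribution $F_i$ has finite mean, is supported on an interval, and has a positive continuous density $f_i$ in its interior. Write
$$Q_i=1-F_i,\qquad \lambda_i=Q_i/f_i,\qquad \varphi_i(v)=v-\lambda_i(v).$$
The distribution is *MHR* if $\lambda_i$ is non-increasing, and *regular* if the virtual value $\varphi_i$ is non-decreasing.

A mechanism maps the bids $v$ and predictions $p$ to a possibly random assignment and to per-click prices. Slots may stay empty. All mechanisms are measurable, individually rational, truthful in expectation over their coins and the clicks, and never pay an advertiser.

Let $x_i(v,p)$ be the expected slot effect that $i$ receives. The welfare is $W(v,p)=\sum_ip_iv_ix_i(v,p)$. Let $R(p)$ be the expected revenue, over the values and all of the mechanism's randomness. Let $\mathrm{OPT}(p)$ be the expected welfare of the efficient assignment.

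We use two standard facts. The first is Myerson's lemma [14]: if each advertiser's lowest type has zero utility, then
$$R(p)=\mathbb E\sum_ip_i\varphi_i(v_i)x_i(v,p).\tag{1}$$
The hypothesis is automatic when the supports start at 0. The second is Chebyshev's *association inequality*: two functions of a real random variable that are monotone in the same direction have non-negative covariance.

### 2.2 Refinements

A *market* is a distribution over finitely many queries, each with a true relevance vector. A *prediction scheme* partitions the queries, and on each part predicts the mean relevance vector of that part. Scheme $T$ *refines* $\bar T$ if its partition is finer. Their predictions $p$ and $\bar p$ for a random query then satisfy $\mathbb E[p\mid\bar p]=\bar p$. (In [15] the objects partitioned are query–advertiser pairs. We partition queries so that the predictions are calibrated as a vector.)

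**Definition 2.1 (Refinement-monotone mechanism).** A mechanism is *refinement-monotone* if the following hold for every market, scheme $\bar T$ and refinement $T$.

- **(W)** For every value profile and every part of $T$, we have $\sum_ip_iv_ix_i(v,p)\ge\sum_ip_iv_ix_i(v,\bar p)$.
- **(R)** $\mathbb E\,R(p)\ge\mathbb E\,R(\bar p)$.

These are the two conclusions that [15] obtains for Myerson's auction under its assumptions. Averaging (W) over queries gives a weaker property:

- **(W′)** $\mathbb E\,W(v,p)\ge\mathbb E\,W(v,\bar p)$ for every $v$.

**Lemma 2.2 (Convexity).** Property (R) holds for all markets and refinements if and only if $R$ is convex. Likewise, (W′) is equivalent to convexity of every $W(v,\cdot)$.

*Proof.* Convexity suffices by Jensen's inequality. For the converse, take a market with two queries, pooled by $\bar T$ and separated by $T$. ∎

### 2.3 Throttled Auctions

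**Definition 2.3 (Throttled auction).** The single-slot throttled auction has an exponent $\kappa>0$, a number of samples $k\ge1$, and floors $r_i\ge0$. All draws below are independent.

1. Advertiser $i$'s reserve $\rho_i$ is the largest of $r_i$ and $k$ samples from $F_i$. He is *eligible* if $v_i\ge\rho_i$.
2. His throttle $\xi_i\in(0,1)$ is drawn with $\Pr[\xi_i\le t]=t^\kappa$. His *score* is $\xi_ip_iv_i$.
3. The eligible advertiser with the highest score wins. He is displayed with probability $\xi_i$, and pays per click the lowest bid with which he would have won.

We use two versions.

- The **floor version** has any $\kappa>0$, $k=1$ and $r_i=\inf\{v:v\ge(1+\kappa)\lambda_i(v)\}$, the infimum being over the support.
- The **sample version** has $\kappa=1$, $k=50$ and $r_i=0$. It needs no knowledge of the priors beyond the samples.

For general slot effects, put $\delta_m=s_m-s_{m+1}$. For each $m$, place every advertiser independently in one of $m$ pools, uniformly at random, and run the single-slot auction in each pool. Let $x_i^m=\xi_i$ if $i$ wins his pool, and $x_i^m=0$ otherwise. Advertiser $i$ receives expected slot effect $x_i=\sum_m\delta_mx_i^m$. His expected payment is the same combination of his single-slot expected payments.

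**Lemma 2.4 (Feasibility, truthfulness and welfare).** A throttled auction is feasible, truthful and individually rational, and satisfies (W).

*Proof.* Fix the reserves, throttles and pools. Any $j$ coordinates of $x$ sum to at most $\sum_m\delta_m\min(j,m)=s_1+\dots+s_j$. A non-negative vector with this property is the image of $s$ under a convex combination of partial permutation matrices [12, Section 2.C]. So a lottery over assignments implements $x$.

Each pool uses threshold prices, which gives truthfulness and individual rationality. Each pool also maximizes $\sum_ip_iv_ix_i^m$ over a set of allocations that does not depend on $p$. The allocation chosen under $\bar p$ is in that set, which gives (W). ∎

Sampled reserves come from Dhangwatnotai, Roughgarden and Yan [3], and optimizing over a fixed set of lotteries from Dobzinski and Dughmi [4]. Liu et al. [11] thin clicks at random in order to obtain truthfulness. Here the samples and throttles serve to make revenue convex.

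## 3 Which Auctions Gain from Every Refinement?

**Theorem 3.1 (Every refinement improves welfare and revenue).** Consider a position auction with independent MHR values.

(a) Both versions of the throttled auction are refinement-monotone.

(b) For every $p$, the ratio $R(p)/\mathrm{OPT}(p)$ is at least the following.

| | single slot | any slot effects |
|---|---|---|
| floor version, $\kappa=1$ | 1/8 | 1/13 |
| sample version | 1/153 | 1/243 |

(c) Let $0<\varepsilon<e^{-2}$, and run the single-slot floor version with $1+\kappa=\frac12\ln(1/\varepsilon)$. At every $p$ for which each advertiser is the efficient winner with probability at most $\varepsilon$,
$$R(p)\ge\Big(1-\frac2{\ln(1/\varepsilon)}\Big)^2(1-\sqrt\varepsilon)^2\,\mathrm{OPT}(p).$$

Welfare is at least revenue, and Myerson's revenue is at most $\mathrm{OPT}$. Each fraction is therefore a guarantee for both objectives. A single advertiser with an exponential value shows that no mechanism can exceed $1/e$ in (b). The auction in (c) remains monotone under refinements that make the market thin.

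The difficulty lies in (R). When a change in $p$ lets one advertiser overtake another, their scores are equal but their virtual values need not be. The integrand in (1) then jumps, in either direction. Convexity can emerge only after averaging, and it must do so against every configuration of competitors.

### 3.1 Proof of the Main Result

We begin with a single slot, and work on the logarithmic scale $z=e^y$. Primes denote derivatives in $y$. Define
$$A_i(y)=1-\Pr[v_i\ge\rho_i,\ \xi_iv_i>z],\qquad B_i(y)=\Pr[\xi_i\rho_i\le z<\xi_iv_i],$$
and
$$a_i=A_i',\qquad h_i=a_i/A_i,\qquad\beta_i=B_i/A_i.$$
Given $p$, evaluate every function with index $i$ at $y-\ln p_i$, and put
$$P=\prod_iA_i,\qquad H=\sum_ih_i,\qquad\Lambda=\sum_i\beta_i.$$
Note that $P'=PH$.

The winner's expected payment is the larger of $\xi_ip_i\rho_i$ and the second-highest eligible score. It is at most $z$ in exactly two cases: no eligible score exceeds $z$, or just one does and its owner has $\xi_ip_i\rho_i\le z$. These events have probabilities $P$ and $P\Lambda$. So $R(p)$ equals
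$$J(p)=\int_{-\infty}^\infty e^y\,[1-P(1+\Lambda)]\,dy.\tag{2}$$

The key lemma computes the Hessian of any integral of this form. It allows $B_i$ to have either sign, which we use in Section 4.

**Lemma 3.2 (Curvature identity).** Let $A_i:\mathbb R\to[\frac12,1]$ and $B_i:\mathbb R\to\mathbb R$ be Lipschitz. Suppose that

- $a_i$ is non-negative and absolutely continuous, with integrable derivative;
- $B_i'$ is continuous outside a finite set, and $B_i=0$ wherever $a_i=0$;
- $1-A_i$, $a_i$, $B_i$ and $B_i'$ are $O(e^{-\theta y})$ as $y\to\infty$, for some $\theta>1$.

Then $J$ is $C^2$ on $(0,\infty)^n$, and for every $u\in\mathbb R^n$,
$$\sum_{i,j}u_iu_j\,p_ip_j\frac{\partial^2J}{\partial p_i\partial p_j}
=\int_{H>0} e^yP\sum_i(u_i-\bar u)^2\Big[H(h_i+\beta_i')-\Lambda(h_i+h_i')\Big]dy,\tag{3}$$
where $\bar u(y)=\sum_ih_iu_i/H$.

*Proof.* The expression $P(1+\Lambda)=\prod_iA_i+\sum_iB_i\prod_{j\ne i}A_j$ is linear in each pair $(A_i,B_i)$. By dominated convergence we may differentiate (2) once in $p_i$, and once more in $p_j$ for $j\ne i$, and the results are continuous. Using $B_i'/A_i=\beta_i'+\beta_ih_i$, we get
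$$w_{ij}:=-p_ip_j\frac{\partial^2J}{\partial p_i\partial p_j}=\int e^yP\big[(1+\Lambda)h_ih_j+\beta_i'h_j+h_i\beta_j'\big]dy.\tag{4}$$
A shift of $y$ shows that $J$ is homogeneous of degree one. Hence $\partial J/\partial p_i$ depends only on the ratios $p_j/p_i$, in which it is $C^1$. So $J$ is $C^2$, and $\sum_jp_j\,\partial^2J/\partial p_i\partial p_j=0$. The left side of (3) is therefore $\sum_{i<j}w_{ij}(u_i-u_j)^2$.

Let $V(y)=\min_t\sum_ih_i(u_i-t)^2$. This is a Lipschitz function of $(h_1,\dots,h_n)$, so it is absolutely continuous in $y$. Where $H>0$, put $d_i=u_i-\bar u$. Since $\sum_ih_id_i=0$, we have $V=\sum_ih_id_i^2$ and $V'=\sum_ih_i'd_i^2$. For the same reason,
$$\sum_{i<j}h_ih_j(u_i-u_j)^2=HV,\qquad
\sum_{i<j}(\beta_i'h_j+h_i\beta_j')(u_i-u_j)^2=H\sum_i\beta_i'd_i^2+\Lambda'V.$$
As $(P\Lambda)'=P(H\Lambda+\Lambda')$, the integrand of $\sum_{i<j}w_{ij}(u_i-u_j)^2$ is
$$e^yPH\sum_i(h_i+\beta_i')d_i^2+e^y(P\Lambda)'V.$$
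The last term equals $(e^yP\Lambda V)'-e^yP\Lambda(V+V')$. So the whole expression is the integrand of (3) plus $(e^yP\Lambda V)'$.

Where $H=0$, the integrand of (4) vanishes. So does $e^yP\Lambda V$, and hence its derivative almost everywhere on that set. Finally, $e^yP\Lambda V\to0$ as $y\to\pm\infty$, so its derivative integrates to zero. ∎

Competitors enter the bracket in (3) only through $H$ and $\Lambda$. The next lemma bounds $\Lambda/H$, and shows that the bracket is non-negative at both ends of the resulting range.

**Lemma 3.3 (Three inequalities for one advertiser).** Let $\alpha=1+\kappa$ in the floor version and $\alpha=3$ in the sample version. If $F_i$ is MHR, then $A_i,B_i$ satisfy the hypotheses of Lemma 3.2, and almost everywhere
$$\text{(i) }\ 0\le\alpha\beta_i\le h_i,\qquad\text{(ii) }\ h_i+\beta_i'\ge0,\qquad\text{(iii) }\ \alpha(h_i+\beta_i')\ge h_i+h_i'.$$

*Proof.* Drop the index. The unthrottled counterparts of $1-A$, $a$ and $B$ are
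$$C(y)=\Pr[v\ge\rho,\ v>z],\qquad c=-C',\qquad D(y)=\Pr[\rho\le z<v].$$
For $z>r$ we have $c=zf(z)F(z)^k$ and $D=Q(z)F(z)^k$. Both vanish for $z<r$ and outside the support. Elsewhere $c=\eta D$, where $\eta(z)=z/\lambda(z)$ is increasing.

Since $-\ln\xi$ is exponential with rate $\kappa$, throttling replaces a function $g(y)$ by $\kappa\int_y^\infty e^{-\kappa(t-y)}g(t)\,dt$. This operation sends $C,c,D$ to $1-A,a,B$. Differentiating gives
$$a=\kappa\,(C-(1-A)),\qquad a'=\kappa(a-c),\qquad B'=\kappa(B-D).\tag{5}$$
Also $B\le1-A\le C\le\min(\frac12,Q(z))$ and $D\le C$, and an MHR tail decays exponentially in $z$. Together with (5) and the inequality $a\ge\alpha B$ proved next, these give the hypotheses of Lemma 3.2.

*Inequality (i).* We show that $a\ge\alpha B$. In the floor version $c\ge\alpha D$ by the choice of $r$, and throttling preserves this.

In the sample version,
$$a-3B=z\int_z^\infty\frac{1-3/\eta(t)}{t}\,F(t)^k\,dF(t).$$
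The integrand can change sign only from negative to positive. It therefore suffices to show that its integral $I$ over the whole support is non-negative.

Let $L=-\ln Q$. By MHR, $L$ is convex with $L(0)=0$. Hence $L(t)\le\eta(t)$, and $L(t)/t$ is non-decreasing. Put $g(x)=(x-3)/x^2$, and let $L(t_3)=3$. Since $g(L(t))$ has the sign of $t-t_3$,
$$I\ge\int\frac{L(t)}t\,g(L(t))\,F^k\,dF\ge\frac3{t_3}\int g(L(t))\,F^k\,dF=\frac{3}{51\,t_3}\,\mathbb E\,g(X).$$
Here $X$ is the maximum of 51 independent standard exponentials. Appendix A.1 checks that $\mathbb E\,g(X)>0$.

*Inequality (ii).* Let
$$\sigma=a+B'=-\frac d{dy}\Pr[v\ge\rho,\ \xi\rho>z]\ge0.$$
Fix $z\ne r$, and put $q=Q(\max(z,r))$. If $q=0$, every term in (ii) and (iii) vanishes almost everywhere, so assume $q>0$. Let $\omega(t)=\kappa(z/t)^\kappa$. With integrals over $t>\max(z,r)$,
$$a=\int\omega\,F^k\,dF,\qquad\sigma\ge\int\omega\,kF^{k-1}Q\,dF,\qquad C=\int F^k\,dF=\int_{1-q}^1x^k\,dx.$$
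The middle relation drops the reserve's atom at $r$. Both $\omega$ and $kQ/F$ are decreasing. Association under the measure $F^k\,dF$ gives
$$\sigma\ge\gamma a,\qquad\text{where }\ \gamma=\frac1C\int kF^{k-1}Q\,dF=1-\frac{q(1-q)^k}C.\tag{6}$$
Since $C\ge(1-q)^{k-1}q(1-q/2)$, we have $\gamma\ge q/(2-q)$.

By (i) and (5), $\alpha B\le a\le\kappa(C-B)$. As $\alpha\ge\kappa$, this gives $B\le C/2$. Moreover $C\le q(1-q/2)$, so $A\ge1-C\ge(1-q/2)^2$. Thus
$$\beta\le\frac q{2-q}\le\gamma,$$
and $A(h+\beta')=\sigma-\beta a\ge0$.

*Inequality (iii).* Direct calculation gives
$$A\big[\alpha(h+\beta')-h-h'\big]=(\alpha\sigma-a-a')+h(a-\alpha B).$$
The last term is non-negative by (i). By (5), the first can be written in two ways:
$$\alpha\sigma-a-a'=\alpha\sigma-(1+\kappa)a+\kappa c
=(\alpha-1-\kappa)\sigma+\kappa\big[(1+\kappa)B+c-(1+\kappa)D\big].$$
The second form is non-negative whenever $c\ge(1+\kappa)D$. This always holds in the floor version.

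In the sample version it can fail only where $\eta(z)<2$. There $L(z)<2$, so $q>e^{-2}$. Since $C\ge q/51$, equation (6) gives $\gamma\ge1-51(1-e^{-2})^{50}>2/3$. Hence $3\sigma\ge2a$, and the first form is non-negative. ∎

*Proof of Theorem 3.1.* **(a)** Lemma 2.4 gives (W). With a single slot, (i) implies $0\le\Lambda\le H/\alpha$. The bracket in (3) is affine in $\Lambda$. It is non-negative at $\Lambda=0$ by (ii), and at $\Lambda=H/\alpha$ by (iii). So $R$ is convex.

With general slot effects, $R$ is a non-negative combination of single-slot revenues of subsets of the advertisers, with weights independent of $p$. It is again convex, and Lemma 2.2 gives (R).

**(b)** Start with the single-slot floor version, and consider one advertiser. By MHR, the hazard rate is at most $\alpha/r$ below the floor and at least $\alpha/r$ above it. Writing $q_0=Q(r)$, we obtain
$$q_0\ge e^{-\alpha},\qquad Q(t)\le\min\{1,\ q_0e^{\alpha(r-t)/r}\}.\tag{7}$$
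For $\alpha=2$, integration gives $\mathbb E\,v\le r(3+\ln q_0)/2$.

Let $\pi(v)=F(v)\mathbf 1[v\ge r]$ be the probability of being eligible. Then $\mathbb E[\varphi(v)\pi(v)]$ is the revenue from posting the price $\rho$, which is at least $rq_0(1-q_0/2)$. By Appendix A.2,
$$\frac{\mathbb E[\varphi(v)\pi(v)]}{\mathbb E\,v}\ge\frac{q_0(2-q_0)}{3+\ln q_0}\ge\frac14.$$
The function $\varphi(v)\pi(v)/v$ is non-negative and non-decreasing. Association under the measure $v\,dF$ shows that for every $t$,
$$\mathbb E\big[\varphi(v)\pi(v)\mathbf 1[v>t]\big]\ge\tfrac14\,\mathbb E\big[v\,\mathbf 1[v>t]\big].\tag{8}$$
Reserves never lie below the support, so (1) applies. Eligible advertisers have non-negative virtual values. We may therefore bound (1) from below by counting a winner only when his score is the highest among all $n$ advertisers, eligible or not. Condition on the throttles and on the other values, and apply (8):
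$$R(p)\ge\tfrac14\,\mathbb E\max_i\xi_ip_iv_i\ge\tfrac18\,\mathrm{OPT}(p).$$

For the sample version we use a bound valid in both versions. Expected single-slot welfare is $\int e^y(1-P)\,dy=\int e^yPH\,dy$. By (2), it exceeds revenue by $\int e^yP\Lambda\,dy$. So (i) gives
$$R(p)\ge(1-1/\alpha)\,\mathbb E_vW(v,p).\tag{9}$$
Welfare is at least the score of the efficient winner whenever he is eligible. Association between $F(v)^{50}$ and $v\mathbf 1[v>t]$ gives $\mathbb E_vW\ge\frac12\cdot\frac1{51}\mathrm{OPT}$. With (9), this yields $R\ge\mathrm{OPT}/153$.

For general slot effects, let $b_1\ge b_2\ge\cdots$ be the sorted numbers $p_iv_i$. With $m$ pools, $b_j$ leads its pool with probability $(1-1/m)^{j-1}$. By association, the expected sum of the pool maxima is at least
$$\sum_{j\le m}(1-1/m)^{j-1}b_j\ge(1-1/e)\sum_{j\le m}b_j.$$
Summing with weights $\delta_m$ shows that the single-slot guarantees shrink by at most the factor $1-1/e$. This gives the second column of the table.

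**(c)** Here $e^{-\alpha}=\sqrt\varepsilon$. Let $Z=\max_jp_jv_j$ have distribution function $G$, and let $i$ attain the maximum.

If $Q_i(v_i)\le\sqrt\varepsilon$, then $v_i\ge r_i$ by (7), and $i$ is eligible with probability at least $1-\sqrt\varepsilon$. Otherwise, note that $i$ is the efficient winner of a fresh draw with probability at least $Q_i(v_i)G(Z)$. This forces $G(Z)\le\sqrt\varepsilon$. Such outcomes are the lowest $\sqrt\varepsilon$ fraction of $Z$, so they contribute at most $\sqrt\varepsilon\,\mathbb EZ$.

Since $\mathbb E\,\xi_i=1-1/\alpha$, expected welfare is at least $(1-1/\alpha)(1-\sqrt\varepsilon)^2\,\mathrm{OPT}$. Now apply (9). ∎

### 3.2 A Bad Example: Reserves Alone Do Not Suffice

Throttling discards impressions, and one might hope to avoid it by choosing the reserves more carefully. The uniform distribution rules this out.

**Theorem 3.4 (Deterministic auctions must ignore predictions).** Consider a single slot and $n$ i.i.d. values uniform on $[0,1]$. Let $M$ be a deterministic mechanism satisfying (W′), or a lottery over such mechanisms drawn independently of $v$ and $p$. Suppose $M$ satisfies (R).

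Then for almost every value profile and lottery outcome, the winner (possibly nobody) is the same for almost all $p\in(0,1)^n$. Consequently,
$$\inf_p\frac{\mathbb E_vW(v,p)}{\mathrm{OPT}(p)}\le\frac2n.$$

*Proof.* Fix the lottery outcome and a profile $v$ with positive coordinates. On $(0,1)^n$, the function $W(v,\cdot)$ is convex and hence continuous. At each point it equals one of the linear functions $0,p_1v_1,\dots,p_nv_n$. Let $E$ be the set of $i$ for which it equals $p_iv_i$ on some open set.

A linear function that agrees with a convex function on an open set lies below it everywhere. Also, when finitely many closed sets cover the cube, their interiors have dense union. Hence $W(v,p)=\max_{i\in E}p_iv_i$, with value 0 if $E$ is empty. Apart from ties, the winner is the maximizer.

We show that $|E|\le1$ almost surely. By (1), $R$ is homogeneous of degree one, so it extends to a convex function on $(0,\infty)^n$. Fix $i\ne j$, set $p_i=t$ and $p_j=1$, and let the other relevances tend to 0. The limit of $R$ is an affine function of $t$ plus
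$$G(t)=\mathbb E\Big[\big(t\varphi(v_i)-\varphi(v_j)\big)\,\mathbf 1[\,i,j\in E,\ v_j<tv_i\,]\Big],$$
where $\varphi(x)=2x-1$. So $G$ is convex.

Let $\chi(v_i,v_j)\in[0,1]$ be the conditional probability that $i,j\in E$. For $u\in(0,1)$ define
$$m(u)=\int_0^1\chi(x,ux)\,x\,dx,\qquad\tilde m(u)=\int_0^1\chi(x,ux)\,x\,\varphi(x)\,dx.$$
Since $t\varphi(x)-\varphi(ux)=(1-u)+(t-u)\varphi(x)$, for $t<1$ we have
$$G(t)=\int_0^t\big[(1-u)m(u)+(t-u)\tilde m(u)\big]du.$$
Thus $0\le G''=(1-t)m'-(m-\tilde m)$ in the sense of distributions on $(0,1)$.

The function $x\mapsto\chi(x,tx)\,x$ takes values in $[0,1]$ and has integral $m$. Its integral against $1-x$ is smallest when its mass is next to $x=1$. Therefore $m-\tilde m\ge2\int_{1-m}^1(1-x)\,dx=m^2$, and
$$m'\ge\frac{m^2}{1-t}.$$
So $m$ has a non-decreasing version. If $m(t_0)>0$, then $m(t)\ge m(t_0)^2\ln\frac{1-t_0}{1-t}$ for $t>t_0$. This is unbounded, whereas $m\le\frac12$. Hence $m=0$ almost everywhere, and the event $\{i,j\in E,\ v_j<v_i\}$ is null. This holds for every ordered pair, so $|E|\le1$ almost surely.

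Some advertiser $i$ therefore has $\Pr[i\in E]\le1/n$. As the other relevances tend to 0, expected welfare is at most $p_i/n+o(1)$, while $\mathrm{OPT}\ge p_i/2$. ∎

The throttled auction escapes this theorem because its welfare guarantee averages over the coin that decides whether the winner is displayed.

## 4 What If Expected Welfare Is Enough?

Suppose we only require welfare to improve on average over the values. A seller who knows all priors exactly then has a simpler option, which does not need MHR.

**Proposition 4.1 (Mixing the two optimal auctions).** For independent regular values, there is a mechanism whose expected welfare and expected revenue are each exactly half of their optimal values, at every $p$. No refinement lowers either quantity.

*Proof.* At $p$, let VCG earn a fraction $\mu$ of the optimal revenue, and let Myerson's auction achieve a fraction $\nu$ of the optimal welfare. If $\mu=\nu=1$, run VCG with probability $\frac12$. Otherwise run the two auctions with respective probabilities
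$$\frac{1-\nu}{2(1-\mu\nu)}\qquad\text{and}\qquad\frac{1-\mu}{2(1-\mu\nu)}.$$
These sum to at most 1, because $2\mu\nu\le\mu+\nu$. With the remaining probability, sell nothing. Both resulting fractions equal $\frac12$. Optimal welfare and optimal revenue are expectations of maxima of linear functions of $p$, so both are convex. ∎

A seller allowed to pay advertisers would have a similar shortcut. VCG with monopoly reserves earns at least half the optimal revenue [8], and the excess could be refunded in lump sums. Both devices need exact priors and must be retuned for each $p$. Theorem 3.1 needs no retuning, and its sample version needs no priors.

Sundararajan and Talgam-Cohen suggest that Myerson's auction itself should gain expected welfare when the relevances are roughly comparable. The curvature identity gives a sharp statement of this kind for exponential values.

**Proposition 4.2 (Comparable advertisers).** Consider a single slot and i.i.d. exponential values. If every refined prediction satisfies $\max_ip_i\le2\min_ip_i$, then the refinement does not lower the expected welfare of Myerson's auction. With any larger constant in place of 2, this fails for large $n$.

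*Proof.* Normalize the mean to 1. The winner has the highest positive score $p_i(v_i-1)$, and welfare exceeds that score by $p_i$. Put $t_i=z/p_i$. On $z>0$, advertiser $i$'s score has tail $e^{-1-t_i}$ and density $e^{-1-t_i}/p_i$. So expected welfare is the integral (2), with $A_i=1-e^{-1-t_i}$ and $B_i=-e^{-1-t_i}$.

Let $b_i=-\beta_i=1/(e^{1+t_i}-1)$ and $S=\sum_jb_j$. Then $h_i=t_ib_i<1$, and the bracket in (3) equals
$$h_i\big[H(2+b_i)+S\,(2-t_i(1+b_i))\big].$$
If all relevances are within a factor of 2, then $H\ge t_iS/2$. The bracket is then at least $h_iS(2-h_i/2)\ge0$. Welfare is therefore convex on this convex set of predictions, and Jensen's inequality applies.

For sharpness, take $p=(t,1,\dots,1)$ with $t<\frac12$. Put $\zeta=1+1/t>3$ and $G(z)=(1-e^{-1-z})^{n-2}$. By (4), each $w_{1j}$ is a positive multiple of
$$\int_0^\infty z^2e^{-\zeta z}\Big(3G-\frac{dG}{dz}\Big)dz=\int_0^\infty ze^{-\zeta z}\,G(z)\,\big[2-(\zeta-3)z\big]\,dz.$$
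The integrand is negative beyond $z_0=2/(\zeta-3)$, and $G(z_0)/G(z_0+1)\to0$ as $n\to\infty$. So $w_{1j}<0$ for large $n$, and welfare is strictly concave in $p_1$ near $t$. Splitting $t$ into two nearby values lowers it. ∎

## 5 Relation to Signaling

As observed in [15], refining predictions is equivalent to disclosing seller information that rescales the bidders' values. In that language, Theorem 3.1 says that under independent MHR values, full disclosure maximizes both welfare and expected revenue in the throttled auction.

The linkage principle of Milgrom and Weber [13] reaches this conclusion about revenue for symmetric bidders with affiliated signals. When information can reorder the bidders, it can also thin the market and reduce second-price revenue [2, 9, 10]. One response is to keep the auction and optimize what is withheld [6]. Our result keeps all the information and changes the auction. It allows any number of asymmetric bidders and any joint distribution of the scaling factors, but it does require the information to act multiplicatively.

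Badanidiyuru [1] classifies standard formats by whether refinement can lower welfare or revenue. He shows that first-price auctions are monotone in both for unbudgeted autobidders with a target cost per acquisition. For quasi-linear bidders, the case studied here, none of the formats he examines is monotone in both.

## 6 Open Questions

We have not determined the best constant in Theorem 3.1, and fifty samples are probably far more than needed. How few suffice?

Can a refinement-monotone mechanism earn a constant fraction of the optimal revenue for all regular priors? Our proof needs the information rent to be bounded away from the whole value, so it does not cover tails close to the equal-revenue distribution.

## A Appendix: Two Calculations

### A.1 The expectation in Lemma 3.3

Let $g(x)=(x-3)/x^2$ and $\Pr[X\le x]=(1-e^{-x})^{51}$.

- On $[4,12]$ we have $g\ge1/16$. This interval has probability at least $1-(1-e^{-4})^{51}-51e^{-12}>0.6$, so it contributes more than $0.037$.
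- On $[2,3]$ we have $g\ge-1/4$. Since $\Pr[X\le3]<0.076$, the contribution is at least $-0.019$.
- On $(0,2)$, use $g(X)\ge-3/U^2$, where $U=1-e^{-X}\le X$ has density $51u^{50}$. The contribution is at least $-3\cdot\frac{51}{49}(1-e^{-2})^{49}>-0.003$.

Elsewhere $g\ge0$. Hence $\mathbb E\,g(X)>0.015$.

### A.2 The inequality in Theorem 3.1(b)

We need $\psi(q)=4q(2-q)-3-\ln q\ge0$ on $(0,1]$. The derivative $8-8q-1/q$ vanishes at $q_\pm=(2\pm\sqrt2)/4$. The function decreases up to $q_-$, increases up to $q_+$, and then decreases. Its minimum is therefore at $q_-$ or at 1. These values are
$$\psi(q_-)=\ln(4+2\sqrt2)-\sqrt2-\tfrac12>0.006,\qquad\psi(1)=1.$$
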